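Claude

*Autonomous unpublished manuscript*

*Technical Note*

# Sharp Bounds on the Expected Loss from Random Errors in Optimal-Value Functions

**Abstract.** The classical bound on the loss of a greedy policy depends on the largest error in an approximate optimal-value function. This note asks how much is lost, on the worst task, when the errors are random and independent. Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. For Gaussian errors of variance $\sigma^2$, the worst expected loss over tasks of all sizes is asymptotic to $2\sigma H\sqrt{2\ln H}$. For errors with a continuous density and tails of order $u^{-\alpha}$, it has order $H^{1+1/(\alpha-2)}$ when $\alpha\ge3$. When $\alpha<3$ it is infinite beyond a critical discount factor, which we determine. Finite variance is therefore not enough. Action values have no such threshold: their loss has order $H^{1+1/\alpha}$ for every $\alpha>1$. The upper bounds follow from a dimension-free limit on the ability of linear comparisons to locate a large error.

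**Keywords:** Reinforcement learning, greedy policies, performance loss, random errors, selection bias

## 1. Introduction

If a value function is everywhere within $\epsilon$ of the optimal one, its greedy policy loses at most $2\gamma\epsilon/(1-\gamma)$, and nearly the same holds for action values (Bertsekas, 1987; Singh & Yee, 1994). This cannot be improved for errors placed by an adversary (Bertsekas & Tsitsiklis, 1996). Errors are also commonly modeled as independent random variables (e.g., Thrun & Schwartz, 1993). Unless these are bounded, their maximum grows with the number of states, and the guarantee deteriorates. Later analyses replace the maximum by an average, at the price of concentrability assumptions on the transitions (Munos, 2007), or improve the bound under assumptions on action gaps (Farahmand, 2011; Wang et al., 2026). What can be said without restricting the task? Can errors that are typically small, and unrelated to the task, produce an arbitrarily large expected loss?

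The difficulty is that a greedy policy is steered by its errors, so the errors it meets are not typical. This is a sequential form of the optimizer's curse (Smith & Winkler, 2006). With $k$ actions per state, $t$ decisions select one of $k^t$ action sequences. General bounds on selection bias (Russo & Zou, 2020; Jiao et al., 2017) then give a loss of order $\sigma H^{3/2}$ for Gaussian errors. For polynomial tails, they give no finite bound once $\gamma$ is near 1. Kwa et al. (2024) show that heavy tails can indeed be catastrophic when selection is limited only by relative entropy.

A greedy policy is more limited, because it sees the errors only through linear comparisons. This note uses that fact to determine the worst expected loss as follows. The errors are independent and identically distributed (i.i.d.), with a density bounded below on some interval.

| Errors | State values | Action values |
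|---|---|---|
| Gaussian | $\sim2\sigma H\sqrt{2\ln H}$ | $\sim2\sigma H\sqrt{\ln H}$ |
| tail $u^{-\alpha}$, $\alpha\ge3$ | $\asymp H^{1+1/(\alpha-2)}$ | $\asymp H^{1+1/\alpha}$ |
| tail $u^{-\alpha}$, $2\le\alpha<3$ | infinite above $\gamma=k^{-(3-\alpha)/2}$, finite below | $\asymp H^{1+1/\alpha}$ |
| tail $u^{-\alpha}$, $1<\alpha\le2$ | infinite above $\gamma=k^{-1/\alpha}$, finite below | $\asymp H^{1+1/\alpha}$ |

The closest technical precedents are in adaptive sensing. Arias-Castro et al. (2013) bound the total information about all coordinates obtainable from linear measurements with fresh Gaussian noise. Price and Woodruff (2013) bound the speed of finding a spike planted in a Gaussian vector. We borrow the idea of summing information over coordinates, but our comparisons are noiseless and our variables need not be Gaussian. Our lower bounds build into a task the familiar bisection search for a dominant coordinate (e.g., Davenport & Arias-Castro, 2012).

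## 2. Problem statement and theorem

A *task* is a finite Markov decision process with states $X$, at most $k\ge2$ actions per state, transition probabilities $P_{xy}(a)$, payoffs $R(x,a)$, and discount factor $\gamma\in(0,1)$. Write $V^*$ and $Q^*$ for its optimal values and $\pi^*$ for an optimal policy. Let $\Delta(x,a)=V^*(x)-Q^*(x,a)\ge0$. Telescoping gives, for any policy $\pi$,

$$V^*(x_0)-V_\pi(x_0)=E_\pi\sum_{t\ge0}\gamma^t\Delta(x_t,\pi(x_t)).\tag{1}$$

Let $\tilde V=V^*+e$, where the error vector $e$ is drawn once, after the task is fixed. The greedy policy $\pi_{\tilde V}$ maximizes $R(x,a)+\gamma\sum_yP_{xy}(a)\tilde V(y)$, breaking ties in a fixed order. Its *loss* is $L_{\tilde V}=V^*-V_{\pi_{\tilde V}}$. For i.i.d. errors with a given law, define

$$\Lambda_V\stackrel{\rm def}{=}\sup E\,L_{\tilde V}(x),$$

where the supremum is over all tasks with the given $k$ and $\gamma$, and all their states. Asymptotic statements about $\Lambda_V$ refer to $\gamma\to1$, with $k$ and the law fixed.

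Call a random variable $\xi$ *$(\rho,s)$-spread*, where $\rho,s>0$, if $\Pr(\xi\in I)\ge\rho|I|/(2s)$ for every interval $I\subseteq[-s,s]$. Adding a constant to all errors leaves the greedy policy unchanged. For i.i.d. errors, the condition therefore covers every density that is positive and continuous at some point.

**THEOREM.** *Let the errors $e(x)$ be independent and $(\rho,s)$-spread, and put*

$$W(\lambda)=\max_{x\in X}\ \sup_{u\ge\lambda}\ u^3\Pr(|e(x)|\ge u).$$

*There is an absolute constant $C$ such that, for every task and every state $x$,*

$$E\,L_{\tilde V}(x)\le\frac{2\gamma\bar\epsilon}{1-\gamma},\qquad\text{where}\quad\bar\epsilon=\inf_{\lambda\ge s}\left\{\lambda+\frac{CkH}{\rho s^2}\,W(\lambda)\right\}.$$

(*Cf. Singh & Yee, 1994: the largest error is replaced by a quantity that does not grow with $|X|$.*)

A *linear tree* is a finite decision tree in which each internal node holds one affine function of the input for each child. The input moves to the first child whose function is largest, and each leaf names an output. In a binary linear tree, every test has the form $\langle w,\xi\rangle>\theta$.

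**LEMMA 1.** *Let $\xi_1,\dots,\xi_n$ be independent and $(\rho,s)$-spread. Let the index $Y$ be computed from them by a binary linear tree of depth at most $d$, where $d\ge1$. There is an absolute constant $C_0$ such that, for every Borel function $\phi\ge0$ vanishing on $[-s,s]$,*

$$E\,\phi(\xi_Y)\le\frac{C_0\,d}{\rho s^2}\,S,\qquad\text{where}\quad S=\max_y\ \sup_{u>0}\ u^2E\big[\phi(\xi_y);\,|\xi_y|\ge u\big].$$

A union bound over leaves would give a factor $2^d$. The lemma says that each comparison can, in effect, screen only about $u^2$ coordinates for an error of size $u$.

**Proof of the theorem:** At state $x$, let $a=\pi^*(x)$ and $b=\pi_{\tilde V}(x)$. Greediness gives

$$\Delta(x,b)\le\gamma\sum_y\big[P_{xy}(b)-P_{xy}(a)\big]e(y).$$

For each time $t$ and each state-action pair, draw in advance an independent successor $F_t(x,a)$. Put $x_t=F_t(x_{t-1},\pi_{\tilde V}(x_{t-1}))$ and $x'_t=F_t(x_{t-1},\pi^*(x_{t-1}))$. By (1),

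$$E\,L_{\tilde V}(x_0)\le\sum_{t\ge1}\gamma^t\big(E|e(x_t)|+E|e(x'_t)|\big).\tag{2}$$

A greedy choice takes at most $k-1$ linear comparisons of $e$. Hence:

> (∗) Given $F$, each of $x_t$ and $x'_t$ takes at most $k^t$ values, and is computed from $e$ by a binary linear tree of depth at most $kt$.

Apply Lemma 1 with $\phi(v)=|v|\,1\{|v|>\lambda\}$. For $u\ge\lambda$,

$$E\big[|e(x)|;\,|e(x)|\ge u\big]=u\Pr(|e(x)|\ge u)+\int_u^\infty\Pr(|e(x)|\ge v)\,dv\le\frac{3W(\lambda)}{2u^2},$$

so $S\le\frac32W(\lambda)$. Each expectation on the right of (2) is thus at most $\lambda+\frac32C_0kt\,W(\lambda)/(\rho s^2)$. The result follows from $\sum_{t\ge1}\gamma^t=\gamma H$ and $\sum_{t\ge1}t\gamma^t=\gamma H^2$. ■

**Proof of Lemma 1:** Scale so that $s=1$. In Steps 1–3, $U$ is uniform on a cube $[-1,1]^G$, and $Y(\cdot)$ is any binary linear tree of depth at most $d$ on $\mathbb R^G$. Its outputs need not lie in $G$. Let $U^{y\to v}$ denote $U$ with coordinate $y$ replaced by $v$.

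*Step 1: Balanced cuts.* We simulate the tree on an arbitrary input in $\mathbb R^G$, keeping a convex *cell* $K_j$ that contains the input. Initially $K_0=\mathbb R^G$. If the current test $\langle w,\cdot\rangle>\theta$ has the same outcome throughout $K_j$, move to the appropriate child. Otherwise $w\ne0$, and we cut $K_j$ at a median of $\langle w,U\rangle$ given $U\in K_j$. The part containing the input becomes $K_{j+1}$, and we reconsider the same test.

Each cut halves the $U$-probability of the cell. It also settles the current test on at least one of the two parts. The total number $T$ of cuts on input $U$ therefore satisfies $ET\le2d$. Put $K_j=K_T$ for $j>T$.

Let $m(j)$ be the mean of $U$ conditional on its cell $K_j$. This is a bounded vector martingale. If a set $K$ has probability $p$ and conditional mean $b$, then Jensen's inequality and Hoeffding's lemma give the standard estimate

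$$\exp(|b|^2)\le E\big[\exp\langle b,U\rangle\mid U\in K\big]\le p^{-1}\exp(|b|^2/2).$$

Thus $|m(T)|^2\le2T\ln2$. With $M_y=\sup_j|m_y(j)|$, Doob's inequality yields

$$\sum_{y\in G}EM_y^2\le4E|m(T)|^2\le12d.\tag{3}$$

*Step 2: A cell that favors an outlier has a displaced mean.* Fix $y\in G$ and $|v|>1$. For a cell $K$, put

$$g_K(r)=\frac{\Pr(U^{y\to r}\in K)}{\Pr(U\in K)},\qquad r\in\mathbb R.$$

Marginals of log-concave functions are log-concave (Prékopa, 1973). Since $K$ is convex, $g_K$ is log-concave on all of $\mathbb R$. On $[-1,1]$, $g_K/2$ is the density of $U_y$ given $U\in K$. We claim that

$$g_K(v)\ge6\quad\Longrightarrow\quad\big|E[U_y\mid U\in K]\big|\ge\frac1{144|v|}.\tag{4}$$

By symmetry, assume $v>1$, and write $g=g_K$. For $r\in[-1,\frac12]$, log-concavity gives $g\ge\min\{g(r),6\}$ on $[r,1]$. Since $\int_{-1}^1g=2$, it follows that $g\le2$ on $[-1,0]$ and $g\le4$ on $[-1,\frac12]$. The second bound gives

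$$E[U_y^2\mid U\in K]\ge\int_0^{1/4}2r(1-4r)\,dr=\frac1{48}.$$

For $r\in(0,1]$, write $r=(1-\theta)(-r)+\theta v$, where $\theta=2r/(v+r)\ge r/v$. Because $g(v)\ge3g(-r)$,

$$g(r)\ge g(-r)^{1-\theta}g(v)^\theta\ge3^\theta g(-r)\ge(1+r/v)\,g(-r).$$

Consequently $g(r)-g(-r)\ge\frac r{3v}\,[g(r)+g(-r)]$, and

$$E[U_y\mid U\in K]=\frac12\int_0^1r\,[g(r)-g(-r)]\,dr\ge\frac1{3v}E[U_y^2\mid U\in K].$$

This proves (4).

*Step 3: Change of measure.* Stop the simulation as soon as its cell has $g_K(v)\ge6$, or it reaches a leaf, or it has made $j$ cuts. The stopping cells partition $\mathbb R^G$. Initially $g_K(v)=1$, and a cut at most doubles this ratio. Every stopping cell therefore satisfies $\Pr(U^{y\to v}\in K)\le12\Pr(U\in K)$.

By (4), cells of the first kind lie within $\{M_y\ge1/(144|v|)\}$. On cells of the second kind, $Y$ is constant. The remaining cells have total $U$-probability at most $\Pr(T>j)$. Letting $j\to\infty$ gives

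$$\Pr\big(Y(U^{y\to v})=y\big)\le12\Pr\big(Y(U)=y\big)+12\Pr\Big(M_y\ge\frac1{144|v|}\Big).\tag{5}$$

*Step 4: General laws.* We use Doeblin's splitting. The law $\mu_y$ of $\xi_y$ is a mixture that gives weight $\rho$ to the uniform law on $[-1,1]$. Let $G$ be the random set of coordinates drawn from that component. Condition on $G$ and on all coordinates outside it. The others form a uniform vector $U$, so (5) applies.

By the definition of $S$, we have $\int\phi\,d\mu_y\le S$. The same integral restricted to $|v|\ge1/(144M_y)$ is at most $144^2M_y^2S$. Integrating (5) and using (3),

$$\sum_{y\in G}\int\phi(v)\Pr\big(Y(U^{y\to v})=y\big)\,\mu_y(dv)\le12S\,(1+144^2\cdot12d).$$

The event $y\in G$ has probability $\rho$ and is independent of the other coordinates. Removing the conditioning therefore turns the left side into

$$\rho\sum_y\int\phi(v)\Pr\big(Y(\xi^{y\to v})=y\big)\,\mu_y(dv)=\rho\,E\phi(\xi_Y).\qquad■$$

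We next give a converse to (∗), and then apply both directions to particular kinds of error.

**Tasks that search for errors.** A task can make the greedy policy run any linear tree and then trap it at the error it finds. Let $\mathcal Y$ and $\mathcal Z$ be disjoint finite sets, let $z:\mathcal Y\to\mathcal Z$, and put $D_y=e(y)-e(z(y))$.

**LEMMA 2.** *Let the errors be i.i.d. with finite mean. Suppose that a linear tree of depth at most $d$, with at most $k$ children per node, computes $Y\in\mathcal Y$ from the errors on $\mathcal Y\cup\mathcal Z$. Then for every $u>0$,*

$$\Lambda_V\ge\gamma^{d+2}Hu\,\Pr(D_Y>u,\text{ and each maximizer on the input's path is unique}).$$

**Proof:** Shift the errors to have mean zero, adjusting the tree accordingly. Adding a common affine function at a node does not change its choice. We may thus write the functions at each node as $f_j=c_j+\sum_iw_{ji}e(i)$, with $w_{ji}\ge0$ and $\max_jc_j=0$. Fix a small $\eta>0$. The states are $\mathcal Y$, $\mathcal Z$, and $n$ copies of each node.

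- At a copy of an internal node, action $j$ pays $\gamma\eta c_j$. It leads to each $i\in\mathcal Y\cup\mathcal Z$ with probability $\eta w_{ji}$, and otherwise to a uniformly chosen copy of child $j$.
- At a copy of a leaf, the only action pays 0 and leads to the leaf's output.
- At $y\in\mathcal Y$, one action pays $-\gamma u$ and stays at $y$. The other pays 0 and leads to $z(y)$.
- States in $\mathcal Z$ are absorbing, with payoff 0.

No payoff is positive and every state has an action paying 0, so $V^*=0$. The greedy policy stays at $y$ forever if $D_y>u$. At an internal node, it gives action $j$ the score

$$\gamma\eta f_j+\gamma\Big(1-\eta\sum_iw_{ji}\Big)\bar e_j,$$

where $\bar e_j$ is the average error over the copies of child $j$. These finitely many averages tend to zero in probability as $n\to\infty$.

On the stated event, apart from a set of vanishing probability, the policy therefore makes the tree's choices along the input's path. Starting at a copy of the root, it reaches $Y$ by time $d+1$ with probability $1-O(\eta)$. It then loses $\gamma u$ per step. Let $n\to\infty$, and then $\eta\to0$. ■

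**Polynomial tails.** The third power in the theorem marks a real threshold.

**COROLLARY 1.** *Let the errors be i.i.d. and spread, with $\Pr(|e(x)|\ge u)\asymp u^{-\alpha}$ as $u\to\infty$, where $\alpha>1$.*

*(a) If $\alpha\ge3$, then $\Lambda_V\asymp H^{1+1/(\alpha-2)}$.*

*(b) If $\alpha<3$, put $\kappa=1/\alpha$ for $\alpha\le2$, and $\kappa=(3-\alpha)/2$ for $\alpha\ge2$. Then $\Lambda_V$ is finite for $\gamma<k^{-\kappa}$ and infinite for $\gamma>k^{-\kappa}$.*

**Proof:** *Upper bounds.* For (a), use $W(\lambda)=O(\lambda^{3-\alpha})$ and $\lambda=sH^{1/(\alpha-2)}$ in the theorem.

For (b), let $Y$ be $x_t$ or $x'_t$. By (∗), $\Pr(|e(Y)|\ge u)\le\min\{1,O(k^tu^{-\alpha})\}$, so $E|e(Y)|=O(k^{t/\alpha})$. With (2), this settles $\alpha\le2$.

For $2<\alpha<3$, Lemma 1 with $\phi(v)=|v|\,1\{s<|v|\le sk^{t/2}\}$ gives $E\phi(e(Y))=O(tk^{\kappa t})$. By a union bound, larger errors contribute at most

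$$k^tE\big[|e(x)|;\,|e(x)|>sk^{t/2}\big]=O(k^{\kappa t}).$$

Thus (2) converges when $\gamma k^\kappa<1$.

*Lower bounds.* Take $z$ to be one-to-one. The $D_y$ are then i.i.d. and symmetric, with $\Pr(D_y>u)\asymp u^{-\alpha}$. Fix $q\in(1,2]$ with $q<\alpha$. Consider a block of $N$ consecutive indices, and put $u=\beta N^{1/q}$ for a large constant $\beta$.

Say that $y$ *stands out* if $D_y>u$ and all partial sums of the block's other variables lie in $[-u/8,u/8]$. In that case, every subinterval containing $y$ has sum above $3u/4$, and every other subinterval has sum at most $u/4$. In particular, at most one index stands out.

Independent symmetric variables satisfy $E|\sum D_i|^q\le E(\sum D_i^2)^{q/2}\le\sum E|D_i|^q$. By Doob's inequality, the condition on partial sums has probability at least $\frac12$ when $\beta$ is large. Hence, for some constant $c>0$,

$$\Pr(\text{some index stands out})\ge\tfrac12N\Pr(D_y>u)\ge cNu^{-\alpha}.\tag{6}$$

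For (b), let $N=k^h$. Repeatedly divide the current interval into $k$ equal parts and keep the part with the largest sum. This tree has depth $h$, and it finds an index that stands out without meeting a tie for the maximum. Lemma 2 and (6) give

$$\Lambda_V\ge c\,\gamma^{h+2}Nu^{1-\alpha}=c'\big(\gamma k^{1-(\alpha-1)/q}\big)^h.$$

Take $q=2$ if $\alpha>2$, and take $q$ sufficiently close to $\alpha$ otherwise. When $\gamma k^\kappa>1$, the right side is unbounded in $h$.

For (a), take $q=2$, and let $N$ be a power of two for which $u\asymp H^{1/(\alpha-2)}$. The right side of (6) has order $1/H$. Among $\lceil H\rceil$ disjoint blocks, some block therefore has an index that stands out, with probability at least a constant $c_0>0$.

Choose $\theta\in(u/2,3u/4)$ that is not an atom of any interval sum. Explore the blocks in turn, as follows. Abandon an interval if its sum is at most $\theta$. Otherwise, if it is a single index, stop and output that index; if not, explore its two halves in turn. Whenever some index stands out, this procedure stops with $D_Y>u/2$.

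It remains to count the tests. By the Marcinkiewicz–Zygmund inequality, a sum of $n$ of the $D_i$ has absolute moment of order $5/2$ bounded by $O(n^{5/4})$. An interval of length $N2^{-j}$ thus passes its test with probability $O(2^{-5j/4})$. The expected number of tests per block is at most

$$1+2\sum_{j\ge0}2^j\,O(2^{-5j/4})=O(1).$$

By Markov's inequality, the procedure can be cut off at a depth $d=O(H)$, with an arbitrary output on failure, and still succeed with probability at least $c_0/2$. Since $\gamma^{d+2}$ stays bounded away from zero, Lemma 2 gives $\Lambda_V=\Omega(Hu)$. ■

**Gaussian errors.** Here a direct argument can replace Lemma 1. It gives explicit constants and also allows the correlations that a function approximator would create.

**PROPOSITION 1.** *Let $e$ be a centered Gaussian vector with variances at most $\sigma^2$. Suppose the eigenvalues of its covariance matrix are at most $B\sigma^2$, where $B\ge1$. Then for every task and state,*

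$$E\,L_{\tilde V}(x)\le\frac{2\gamma\sigma}{1-\gamma}\Big(\sqrt{2\ln(2kBH)}+1\Big).$$

*For i.i.d. errors of variance $\sigma^2$, $\Lambda_V\sim2\sigma H\sqrt{2\ln H}$.*

**Proof:** Take $\sigma=1$, and write $e(y)=\langle w_y,\zeta\rangle$ with $\zeta$ standard Gaussian. Let $Y$ be computed by a binary linear tree of depth at most $d$. Let $\mathcal F$ record the exact values of the linear forms tested along the path.

Each form is determined by the preceding values. By induction, the law of $\zeta$ given $\mathcal F$ is therefore $N(\Pi\zeta,I-\Pi)$, where $\Pi$ projects onto the span of the tested forms. Put $\tau_y=|\Pi w_y|^2$. Since $\Pi$ has rank at most $d$, we have $\sum_y\tau_y\le dB$.

For $\theta>0$, the variable

$$\Psi_y=\exp(-\theta^2|w_y|^2/2)\,E[\cosh(\theta e(y))\mid\mathcal F]=\cosh\big(\theta\langle w_y,\Pi\zeta\rangle\big)\exp(-\theta^2\tau_y/2)$$

has mean 1 and is at least $1-\theta^2\tau_y/2$. Hence

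$$\Psi_Y\le1+\sum_y\big(\Psi_y-1+\theta^2\tau_y/2\big),\qquad\text{so}\qquad E\Psi_Y\le1+\theta^2dB/2.$$

Since $Y$ is determined by $\mathcal F$,

$$\exp\big(\theta E|e(Y)|\big)\le2E\cosh(\theta e(Y))\le\exp(\theta^2/2)\,(2+\theta^2dB).$$

Let $\ell=\ln(2dB)$ and $\theta=\sqrt{2\ell}$. Then $\theta E|e(Y)|\le2\ell+\ln(1+\ell)$, so $E|e(Y)|\le\sqrt{2\ell}+1$. Substitute this into (2) with $d=kt$. The weights $\gamma^t/(\gamma H)$ form a distribution on $t\ge1$ with mean $H$, and Jensen's inequality gives the stated bound.

For the matching lower bound, let $m=\lfloor H/\ln H\rfloor$. Let $\mathcal Z$ have $m$ elements, each with $m$ preimages under $z$. With $2m-2$ comparisons, find the element of $\mathcal Z$ with the smallest error, and then its preimage $Y$ with the largest error. As $\gamma\to1$, we have $\gamma^{2m}\to1$, and $D_Y/\sqrt{2\ln H}\to2$ in probability. Lemma 2 completes the proof. ■

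**Q-learning.** Now let $\tilde Q=Q^*+e$, with i.i.d. errors $e(x,a)$, and let $\pi_{\tilde Q}$ maximize $\tilde Q(x,\cdot)$. Define $\Lambda_Q$ in the same way as $\Lambda_V$, using the loss $V^*-V_{\pi_{\tilde Q}}$.

**PROPOSITION 2.** *If $\Pr(|e(x,a)|\ge u)\asymp u^{-\alpha}$ with $\alpha>1$, then $\Lambda_Q\asymp H^{1+1/\alpha}$. For Gaussian errors of variance $\sigma^2$, $\Lambda_Q\sim2\sigma H\sqrt{\ln H}$.*

**Proof:** The errors at a state have no effect until it is visited. Generate $k$ errors at each first visit, discarding any that are not needed. Let $\Gamma_1,\Gamma_2,\dots$ be the ranges of these i.i.d. batches. Then

$$\Delta(x_t,\pi_{\tilde Q}(x_t))\le\max_{j\le t+1}\Gamma_j.$$

For polynomial tails, this maximum has mean $O((t+1)^{1/\alpha})$. For Gaussian errors, it is a maximum of at most $k^2(t+1)$ centered Gaussian variables of variance $2\sigma^2$, so its mean is at most $2\sigma\sqrt{\ln(k^2(t+1))}$. Equation (1) and Jensen's inequality give the upper bounds.

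For the lower bounds, take a chain of $m$ states followed by an absorbing state with payoff 0. Advancing pays 0, and staying pays $-u$. If $D$ is the difference of two independent errors, then

$$\Lambda_Q\ge\gamma^mHu\,\big[1-(1-\Pr(D>u))^m\big].$$

For polynomial tails, choose $m=\lceil H\rceil$ and $u=H^{1/\alpha}$. For Gaussian errors, choose $m=\lfloor H/\ln H\rfloor$ and $u=(2-\delta)\sigma\sqrt{\ln H}$, with $\delta>0$ arbitrarily small. ■

The bound $O(H^{1+1/\alpha})$ also holds for state values on deterministic tasks. There, $x_t$ and $x'_t$ are among at most $kt$ successors examined so far, and each error can be generated when first examined. The threshold in Corollary 1 is thus caused by stochastic transitions.

**Errors without a density.** The spread condition cannot be dropped. It can, however, be enforced by making the approximation noisier.

**COROLLARY 2.** *Let $p\ge3$, and consider independent errors with $E|e(x)|^p\le\sigma^p$.*

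*(a) If $\gamma>k^{-1/p}$, the expected loss is unbounded over all tasks and all such errors, even if the errors are i.i.d. with mean zero.*

*(b) Add to each $\tilde V(x)$, once, an independent variable uniform on $[-3\sigma,3\sigma]$. The resulting greedy policy has expected loss at most $C'\sigma H(kH)^{1/(p-2)}$, where $C'$ is an absolute constant.*

**Proof:** (a) Let $N=k^h$. Let each error equal $v=\sigma N^{1/p}$ with probability $1/N$, and 0 otherwise. This law satisfies the moment condition both before and after centering. Take $|\mathcal Y|=|\mathcal Z|=N$, with $z$ one-to-one. With probability $(1-1/N)^{2N-1}\ge1/16$, exactly one of these $2N$ errors is nonzero and it lies in $\mathcal Y$. The $k$-way search of Corollary 1 then finds it. Lemma 2 with $u=v/2$ gives

$$\Lambda_V\ge\gamma^{h+2}Hv/32,\tag{7}$$

which is unbounded in $h$.

(b) Since $\Pr(|e(x)|\le2\sigma)\ge7/8$, the new errors are $(\frac14,\sigma)$-spread. Their $L_p$ norms are at most $4\sigma$, so $W(\lambda)\le(4\sigma)^p\lambda^{3-p}$. Apply the theorem with $\lambda=4\sigma(kH)^{1/(p-2)}$. ■

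Taking instead $v=\sigma\sqrt{\ln N}$ and $h=\lceil H\rceil$ in (7) gives errors with $E\exp(e(x)^2/\sigma^2)\le2$ and loss $\Omega(\sigma H^{3/2})$. No argument that uses only independence and sub-Gaussian tails could therefore prove Proposition 1.

## 3. Discussion

In the maximum norm, state values and action values have almost the same guarantee. Under random errors they differ sharply. A policy based on action values must visit a state to be influenced by its errors. A policy based on state values averages over successors, and comparing averages lets it search many states at once. Lemma 1 shows that the ordinary errors limit this search by masking the exceptional ones. This is why added noise can turn an unbounded loss into a bounded one. With i.i.d. Gaussian errors, the worst task of any size loses asymptotically what the classical bound allows on a task with only $H$ states.

An infinite $\Lambda_V$ needs careful interpretation, since each finite task has finite loss. After rescaling, it means that for tasks with payoffs in $[-1,0]$ and errors $\sigma e$, no bound of the form $E\,L_{\tilde V}\le c\sigma$ holds, even if $c$ depends on $\gamma$, $k$, and the error law. With two actions and Student's $t$ errors on 2.5 degrees of freedom, which have finite variance, this happens for every $\gamma>2^{-1/4}\approx0.84$.

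The tasks attaining the lower bounds are large and specially built, and the constant in Lemma 1 has not been optimized. We have not decided whether $\Lambda_V$ is finite exactly at the critical discount factor. Finally, learned value functions have dependent errors. Proposition 1 shows that Gaussian dependence enters only through the logarithm of the largest covariance eigenvalue. A comparable result for dependent errors with heavy tails remains open.
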